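# Scheduled threshold and Metropolis dynamics approach the ground state energy of the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing approaches the ground state energy density of the Sherrington–Kirkpatrick (SK) model, but it stores real numbers at every site. Erba, Behrens, Krzakala and Zdeborová asked whether elementary spin-flip dynamics can do as well. We prove that they can, provided that their control parameter follows a schedule. Apply the sync-greedy threshold rule to consecutive blocks of spins, or to one spin at a time, in cyclic order. For every $\varepsilon>0$ there is a finite schedule of thresholds, independent of the couplings and of the size $N$, whose expected final energy density is asymptotically within $\varepsilon$ of the ground state. The same energy is reached by $O(N)$ Metropolis updates with a prescribed sequence of sites and temperatures. We obtain both results by showing that these dynamics, with one bit of memory per site, can simulate any Lipschitz first-order algorithm of fixed depth, and then using theorems of Montanari and Lopatto. The schedules are very long and not monotone, and they contain steps that reverse whole blocks. The conjectures on the reluctant algorithm and on constant thresholds remain open.

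## 1 Introduction

This paper studies how much a local dynamics can achieve when its only memory is the spin configuration. We work with the SK Hamiltonian
$$
H(x)=-\tfrac12\langle x,Ax\rangle,\qquad A=J/\sqrt N,\qquad x\in\{\pm1\}^N,
$$
where $J$ is symmetric, has zero diagonal, and has independent standard Gaussian entries above the diagonal. The local fields are $h=Ax$, and spin $i$ is *unsatisfied* if $x_ih_i<0$. The minimum of $H/N$ converges in $L^1$ to the ground state energy density $e_{\rm GS}\approx-0.763$ [22].

**Quenches in the SK model.** Erba, Behrens, Krzakala and Zdeborová [1] asked whether $e_{\rm GS}$ can be reached by conceptually elementary dynamics. They gave evidence for two candidates. The first is the reluctant algorithm [2], which always makes the flip that lowers the energy least. The second is their *sync-greedy* rule
$$
x_i\leftarrow x_i\,\mathrm{sign}(x_ih_i+\kappa), \tag{1}
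$$
applied to all spins at once with a small constant threshold $\kappa>0$.

**Memory as an obstacle.** Incremental approximate message passing (IAMP) does approach $e_{\rm GS}$ [5, 6]. It keeps real numbers at each site and multiplies real vectors by $A$. Under (1), a site holds one bit and sees only the total field of the current configuration. It has no place to store a message, and its one bit must eventually hold the answer. One might expect this to cost an extensive amount of energy. We show that it does not.

**Main results.**

* If the threshold in (1) may change from one block of spins to the next, a bounded number of sweeps brings the expected energy density within $\varepsilon$ of $e_{\rm GS}$. The expected energy density never rises by more than $\varepsilon$ along the way (Theorem 1).
* The Metropolis algorithm achieves the same final energy in $O(N)$ updates, for a suitable order of visits and a non-monotone sequence of temperatures (Theorem 2).
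* Both dynamics can match the energy of any Lipschitz first-order algorithm of fixed depth (Theorem 3). This statement uses no spin glass theory. The first two follow from it and from [5, 6].

The schedules never depend on $J$. They do contain steps that flip every spin of a block, satisfied or not, so the dynamics are not strict descents.

## 2 Scheduled dynamics

All dynamics start from a uniformly random configuration $x(0)$, independent of $J$.

A **threshold schedule** consists of an integer $k$ and a finite sequence $\kappa_1,\dots,\kappa_T\in\{-\infty\}\cup(0,+\infty]$, none of which depends on $N$ or $J$. Divide the sites into the blocks $I_a=\{i:(a-1)/k<i/N\le a/k\}$, $1\le a\le k$. At step $t$, apply (1) with threshold $\kappa_t$ to the block with $a\equiv t \pmod k$. There are two versions:

* *Synchronous:* the spins of the block are updated simultaneously.
* *Sequential:* they are updated one at a time, in increasing order. This is the usual sequential scan, with a threshold that is a step function of time.

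A positive threshold flips only unsatisfied spins. The value $+\infty$ leaves the block unchanged, and $-\infty$ reverses it. We write $x(t)$ for the configuration after step $t$, and $e_N(t)=\mathbb E H(x(t))/N$.

A **Metropolis sequence** is a list of pairs $(i_t,\beta_t)$ with $\beta_t\in[0,\infty]$, independent of $J$. At step $t$, spin $i=i_t$ is flipped with probability $\min(1,e^{-2\beta_tx_ih_i})$.

A **first-order algorithm** of depth $K$ is given by Lipschitz functions $f_l:\mathbb R^{l+1}\to[-1,1]$, $0\le l\le K$, which do not depend on $N$ and act coordinatewise (compare [15]). From a standard Gaussian vector $v^0$, independent of $J$, it computes
$$
v^{l+1}=Af_l(v^0,\dots,v^l)\quad(0\le l<K),\qquad m=f_K(v^0,\dots,v^K). \tag{2}
$$
Its value is $e_{\rm alg}=\limsup_N\mathbb EH(m)/N$.

### 2.1 Related previous works

Greedy and reluctant quenches were studied numerically in [1, 2, 3]. Dandi, Gamarnik, Pernice and Zdeborová [4] proved dynamical mean-field equations for block scans with a fixed local rule. Rule (1) with $\kappa<0$ is the acceptance rule of threshold accepting [11]. General convergence theorems for annealing [12] give no polynomial bound in $N$, and the sampling guarantees of [13, 14] do not enter the low-temperature phase.

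The algorithms of [5, 7, 8, 9] approach $e_{\rm GS}$ but are not local spin dynamics. The result closest in form to ours is [10]: the quantum algorithm QAOA approaches $e_{\rm GS}$ with a finite schedule that is independent of the instance. As in the present paper, no useful bound on the length of the schedule is given.

We use several ideas from elsewhere. Our memory is the Onsager reaction field [16], which is also the linear estimator of one-bit compressed sensing [17]. Recomputing values instead of storing them goes back to Savitch [18]. Borrowing occupied memory and then restoring it is the idea of catalytic computation [19]. The use of extreme observations to make decisions with a two-state memory appears in [20].

### 2.2 Results

**Theorem 1.** *For every $\varepsilon>0$ there is a threshold schedule such that, in both versions,*
$$
\limsup_{N\to\infty}e_N(T)\le e_{\rm GS}+\varepsilon,
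\qquad
\limsup_{N\to\infty}\big(e_N(t')-e_N(t)\big)\le\varepsilon\quad\text{for all }0\le t\le t'\le T .
$$

**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $N$, some deterministic Metropolis sequence of length at most $C_\varepsilon N$ ends in a configuration $x$ with $\mathbb EH(x)/N\le e_{\rm GS}+\varepsilon$.*

Since $H(x)\ge\min H$, Markov's inequality turns these into statements in probability. The final energy density is at most $e_{\rm GS}+2\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon-o(1)$.

**Theorem 3.** *Fix a first-order algorithm with $e_{\rm alg}\le0$. The conclusions of Theorems 1 and 2 hold with $e_{\rm alg}$ in place of $e_{\rm GS}$.*

Theorems 1 and 2 follow from Theorem 3 and the following known fact. Appendix B gives the precise references.

**Fact** ([5, 6]). *For every $\varepsilon>0$ there is a first-order algorithm with $e_{\rm alg}\le e_{\rm GS}+\varepsilon$.*

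The proof of Theorem 3 has two parts. Section 3 shows that a spin can extract the sign of the field produced by any chosen region, although it sees only the total field. Section 4 builds a memory from this operation and uses it to run (2).

## 3 From update rules to gates

### 3.1 Gates

A *region* is a nonempty finite union of intervals $(a,b]\subset(0,1]$ with rational endpoints, independent of $N$. We identify it with the set of sites $i$ such that $i/N$ lies in it, and we call its length its *density*. Subscripts denote subvectors and submatrices, and $d(x,x')$ is the fraction of sites at which $x$ and $x'$ differ. "With high probability" (w.h.p.) refers to $N\to\infty$ with everything else fixed. In this section $C$ and $c$ are absolute positive constants. Ties in signs of fields have probability zero and are ignored.

Fix two disjoint regions, a *reference region* $G$ and a *spare region* $Z_0$. Set
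$$
\Omega=\{x:x_G=x_G(0)\},\qquad g_i=\mathrm{sign}\Big(\sum_{j\in G}A_{ij}x_j(0)\Big)\quad(i\notin G).
$$
A **gate** is a map of $\Omega$ of one of two kinds.

* A *reversal* flips all spins of a region disjoint from $G$.
* A *comparison* $\Gamma_{P,B,\theta}$ leaves the spins outside $P$ unchanged and sets
$$
x_i\leftarrow\mathrm{sign}\big((A_{PB}x_B)_i+\theta g_i\big),\qquad i\in P .
$$
Here $P$ and $B$ are disjoint regions, $P\cap G=\emptyset$, and $P\cup B\cup G$ has density less than one. If $\theta\ne0$, we also require that $P\cup B$ avoids $G\cup Z_0$.

A **program** is a finite sequence of gates. The following estimates are proved in Appendix A.

**Lemma 4.** *Let $S,W$ be disjoint regions of densities $s,w$.*

*(a) W.h.p. $\|A\|\le3$, $\max|A_{ij}|\le N^{-1/3}$, and $\sum_{j\in S}A_{ij}^2=s+o(1)$ uniformly in $i$. W.h.p. the matrix $A_{SS}$ and its strictly lower triangular part $A^<_{SS}$ have norm at most $C\sqrt s$. If $s\le w$, then w.h.p. the singular values of $A_{WS}$ are within $2\sqrt s$ of $\sqrt w$.*

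*(b) For every comparison and every $\delta>0$ there is $\tau>0$ such that w.h.p., for all $x$, at most $\delta N$ sites $i\in P$ satisfy $|(A_{PB}x_B)_i+\theta g_i|\le2\tau$.*

*(c) For every gate $\Gamma$ and every $\delta>0$ there is $\delta'>0$ such that w.h.p., for all $x,x'\in\Omega$, $d(x,x')\le\delta'$ implies $d(\Gamma x,\Gamma x')\le\delta$.*

*(d) Let $\gamma=w\sqrt{2/(\pi s)}$ and $t>0$. For large $N$, every deterministic $b\in\{\pm1\}^S$ and every $i\in S$ satisfy*
$$
\mathbb P\Big(\big|\big(A_{SW}\,\mathrm{sign}(A_{WS}b)\big)_i-\gamma b_i\big|>t\Big)\le2e^{-ct^2/w}.
$$

Part (d) describes an *echo*. If the spins of $W$ align with the field of a pattern $b$ on $S$, they send back to $S$ a field close to $\gamma b$.

When a region $S$ is updated once, let $\eta_i$ be the field that site $i\in S$ receives from $S$ at the moment of its update. We call $\eta$ the *internal field*. It equals $A_{SS}x_S^{\rm old}$ for a synchronous update, and $A_{SS}^<x_S^{\rm new}+(A_{SS}^<)^{\mathsf T}x_S^{\rm old}$ for a sequential one. By (a), whatever the configuration,
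$$
\|\eta\|^2\le Cs|S|. \tag{3}
$$

We treat the two dynamics together. A *protocol* is, in the first case, a threshold schedule made of whole sweeps. In the second case it is a Metropolis sequence of length $O(N)$, which for now may be random, independently of $J$ and of its input. Let $\mathbb E'$ denote the average over the randomness of the protocol and of its updates. A map $\Gamma$ of $\Omega$ is **realizable** if, for every $\delta>0$, some protocol $\Sigma$ maps $\Omega$ to itself and satisfies
$$
\limsup_{N\to\infty}\ \mathbb E\max_{x\in\Omega}\mathbb E'\,d(\Sigma x,\Gamma x)\le\delta. \tag{4}
$$
For threshold schedules we require (4) in both versions, and we require such a schedule for every number of blocks $k$ that is a multiple of some $k_0(\delta)$. Schedules can then be concatenated.

Using $\kappa=+\infty$, a threshold schedule can visit the blocks in any order. Reversals are realized exactly by $\kappa=-\infty$, or by $\beta=0$.

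**Lemma 5.** *Let $\Gamma_1,\dots,\Gamma_L$ be realizable gates and let $\delta\in(0,1)$. They have realizing protocols $\Sigma_1,\dots,\Sigma_L$ such that (4) holds for $\Sigma_j\cdots\Sigma_1$ and $\Gamma_j\cdots\Gamma_1$, for every $j\le L$.*

*Proof.* We use induction on $L$. Take $\delta'<1$ from Lemma 4(c), applied to $\Gamma_L$ and $\delta/3$. Realize the first $L-1$ gates with accuracy $\delta\delta'/3$, and realize $\Gamma_L$ with accuracy $\delta/3$. By Markov's inequality, the actual and ideal inputs of the last gate are more than $\delta'$ apart with probability at most $\delta/3+o(1)$. Outside this event, their images under $\Gamma_L$ are within $\delta/3$. The triangle inequality gives (4). ∎

### 3.2 The threshold rule

For $\kappa>0$, rule (1) writes $\mathrm{sign}(h_i)$ into site $i$ if $|h_i|>\kappa$, and does nothing otherwise. Suppose that a spin sees two fields alternately while the threshold rises slowly. It then retains the sign of the stronger field.

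**Lemma 6.** *Every comparison $\Gamma_{P,B,0}$ is realizable by threshold schedules that move only spins of $P\cup B$.*

*Proof.* Given $\delta$, take $\tau$ from Lemma 4(b). Let $k$ be such that $P$ and $B$ are unions of blocks, and put $Q=\lceil k^{3/4}\rceil$. Treat the blocks $I\subset P$ one after another. For each block, perform the following round for $q=1,\dots,Q$:

1. update $I$ with threshold $q\tau$;
2. reverse $B\cup I$;
3. update $I$ with threshold $q\tau$;
4. reverse $B\cup I$.

Each round restores all spins outside $I$. Let $u=A_{IB}x_B$, and let $r$ be the field on $I$ from the sites outside $B\cup I$. Neither changes from round to round.

Step 1 uses the field $u+r+\eta$. Step 3 uses the field $-u+r+\eta'$, and its result is then reversed. Here $\eta$ and $\eta'$ are internal fields. A round therefore acts as two threshold updates, with the effective fields
$$
u+r+\eta\qquad\text{and}\qquad u-r-\eta' .
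$$

Call $i\in I$ *good* if $|u_i|>2\tau$, $|r_i|\le Q\tau$, and all its $2Q$ internal fields are at most $\tau$ in absolute value. We claim that a good site ends with the value $\mathrm{sign}(u_i)$. By symmetry assume $u_i>2\tau$, and let $q_*\ge1$ be the least integer with $q_*\tau\ge|r_i|$.

In round $q_*$, one effective field is at least $u_i+|r_i|-\tau>|r_i|+\tau\ge q_*\tau$, so $+1$ is written. In every round $q\ge q_*$, both effective fields are at least $u_i-|r_i|-\tau>-q\tau$, so $-1$ is not written. This proves the claim.

It remains to count the other sites. At most $\delta N$ sites of $P$ have $|u_i|\le2\tau$. In each block, at most $9N/(Q\tau)^2$ sites have $|r_i|>Q\tau$. By (3), at most $CQN/(k\tau)^2$ sites of each block see a large internal field. Summing over at most $k$ blocks gives, w.h.p.,
$$
\max_x d(\Sigma x,\Gamma_{P,B,0}x)\le\delta+C\tau^{-2}k^{-1/4}.
$$
This is at most $2\delta$ for all large $k$. ∎

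### 3.3 The Metropolis rule

The Metropolis rule has no adjustable sharp threshold. Its response to a weak alternating field, however, diverges logarithmically. We use this to produce an echo with a very small region, and we use the echo to cancel the unwanted part of the field.

**Lemma 7.** *Every comparison $\Gamma_{P,B,0}$ is realizable by Metropolis protocols.*

*Proof.* Updating a site at inverse temperature $0$ and then at $\beta$ has the following effect: with probability $1-e^{-2\beta|h_i|}$ it writes $\mathrm{sign}(h_i)$, and otherwise it does nothing. Call this a *soft write*. To *mask* a set of sites means to flip a fresh uniformly random subset of it, using $\beta=0$. To *unmask* means to flip the same subset again. The estimates below hold w.h.p. over $J$, uniformly in the input configuration.

*Step 1: an amplifier.* Let $S,W$ be disjoint regions of densities $s\le1/2$ and $w$, and put $u=A_{WS}x_S$. Split $W$ into intervals $I$ of density $1/k\le s$. For each $I$ in turn, mask all sites outside $S\cup I$, perform $Q$ rounds, and unmask. A round consists of a soft write at each site of $I$, a reversal of $S\cup I$, another soft write at each site of $I$, and another reversal of $S\cup I$. All soft writes use $\beta=Q^{-1/2}$. In the end only $x_W$ has changed.

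Ignore the internal field for a moment. Site $j\in I$ is then a two-state chain driven alternately by $u_j+r_j$ and $u_j-r_j$, where $r_j$ is the field of the masked sites. As $Q\to\infty$, its final mean converges to
$$
\frac{(u_j+r_j)+(u_j-r_j)}{|u_j+r_j|+|u_j-r_j|}=\frac{u_j}{\max(|u_j|,|r_j|)} .
$$
The convergence is uniform in the initial spin and on compact sets of $(u_j,r_j)\ne(0,0)$.

Given everything that preceded the treatment of $I$, the variable $r_j$ is a Rademacher sum. By Lemma 4(a), it is asymptotically Gaussian with variance $1-s-1/k$. Define
$$
\psi(u)=\mathbb E\frac{u}{\max(|u|,|r|)},\qquad r\sim\mathcal N(0,1-s).
$$

The transition probabilities are $2\beta$-Lipschitz in the field. By (3), the true chains can thus be coupled with those that ignore the internal field, with failure on an expected fraction at most $CQ\beta k^{-1/2}$ of the sites. Also $\|u\|^2\le9N$, so only a small fraction of the $u_j$ are large.

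Let $\bar x_j$ be the mean of the final spin $j$, conditional on everything that preceded the treatment of its interval. Choosing first $Q$ and then $k$ large, we obtain $\mathbb E'\|\bar x-\psi(u)\|^2\le swN$. The vectors $A_{SI}(x_I-\bar x_I)$ are martingale differences, and $\|A_{SI}\|\le C\sqrt s$. Hence the final spins satisfy
$$
\mathbb E'\|A_{SW}x_W-A_{SW}\psi(u)\|^2\le Cw|S|. \tag{5}
$$

*Step 2: its gain.* The ratio $\psi(u)/u$ is positive and decreasing in $|u|$. For $0<|u|\le1$ it equals $\sqrt{2/(\pi(1-s))}\,\log(1/|u|)+O(1)$. So $\Lambda=\psi(\sqrt s)/\sqrt s$ is of order $\log(1/s)$.

Fix $\tau>0$ and choose rational densities $w=w(s)$ such that $w\Lambda\to\tau$ as $s\to0$. Then $w\to0$ and $s/w\to0$. We write $o_s(1)$ for quantities that tend to zero with $s$. For $u=\sqrt s\,z$ and small $s$, treating $|z|\le\Lambda$ and $|z|>\Lambda$ separately gives
$$
|\psi(u)-\Lambda u|\le C\sqrt s\,(1+|z|\log\Lambda)+2\Lambda\sqrt s\,(|z|-\Lambda/2)_+ .
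$$

For fixed $x_S$, the vector $z=A_{WS}x_S/\sqrt s$ has independent centred Gaussian entries of variance $1+o(1)$. Gaussian concentration and a union bound over the $2^{|S|}$ values of $x_S$ show that w.h.p., for all $x_S$,
$$
\|(|z|-\Lambda/2)_+\|\le Ce^{-\Lambda^2/20}\sqrt{|W|}+2\sqrt{|S|}.
$$
Moreover $\|z\|\le2\sqrt{|W|}$ by Lemma 4(a). Therefore $\|\psi(u)-\Lambda u\|=o_s(1)\,\Lambda\sqrt{w|S|}$.

Lemma 4(a) also gives $\|A_{SW}A_{WS}-w\,\mathrm{Id}\|=o_s(1)\,w$. Together with (5), this shows that the amplifier achieves
$$
\mathbb E'\|A_{SW}x_W-\tau x_S\|^2=o_s(1)\,|S|. \tag{6}
$$

*Step 3: cancelling the field.* Now let $u=A_{PB}x_B$. Given $\delta$, take $\tau$ from Lemma 4(b), and put $L=\delta^{-1/2}$ and $\nu=\lceil2L/\tau\rceil$. Split $P$ into intervals $S$ of small density $s$. Choose disjoint regions $W_1,\dots,W_\nu$ of density $w(s)$ outside $P\cup B\cup G$. For each $S$ in turn:

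1. reverse $B$, and mask all sites outside $S\cup B$;
2. for $j=1,\dots,\nu$: update $S$ at $\beta=\infty$, run the amplifier from $S$ to $W_j$, and reverse $W_j$;
3. reverse $B$, update $S$ at $\beta=\infty$, and unmask.

Let $\phi^j$ be the field on $S$ from outside $S$, after $j$ iterations of item 2. Then $\mathbb E'(\phi_i^0)^2\le u_i^2+2$, and
$$
\phi^j=\phi^{j-1}-\tau\,\mathrm{sign}(\phi^{j-1}+\eta^j)+\zeta^j ,
$$
where $\eta^j$ is an internal field. The error $\zeta^j$ has two parts. One is the error in (6). The other comes from erasing the masked content of $W_j$, and has variance at most $2w$ at each site.

Since $\nu$ does not depend on $s$, all but an expected fraction $o_s(1)$ of the sites have all their errors and internal fields bounded by $\tau/2$. At such a site,
$$
|\phi_i^j|\le\max\big(|\phi_i^{j-1}|-\tau/2,\ 2\tau\big).
$$
If also $|\phi^0_i|\le L$, then $|\phi_i^\nu|\le2\tau$. The field in item 3 is then within $5\tau/2$ of $2u_i$, so the site takes the value $\mathrm{sign}(u_i)$ whenever $|u_i|>2\tau$.

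The expected number of sites of $P$ with $|\phi^0_i|>L$ is at most $11\delta N$. Outside $P$, only the regions $W_j$ are changed, and their total density is $o_s(1)$. The left side of (4) is thus at most $12\delta+o_s(1)$. ∎

### 3.4 Comparison with a constant

**Proposition 8.** *Every gate is realizable by both dynamics. The threshold schedules realizing $\Gamma_{P,B,\theta}$ move only spins of $P\cup B\cup G\cup Z_0$.*

*Proof.* Only the case $\theta\ne0$ remains. Given $\delta$, take $\tau$ from Lemma 4(b). Split $P$ into intervals $S$ of small density $s$. Choose $W\subset Z_0$ of density $w=O(\sqrt s)$ such that $w\sqrt{2/(\pi s)}$ is within $\tau$ of $|\theta|$. For each $S$ in turn:

1. apply $\Gamma_{S,G,0}$, which sets $x_S=g_S$;
2. apply $\Gamma_{W,S,0}$, and reverse $W$ if $\theta<0$;
3. apply $\Gamma_{S,B\cup W,0}$.

In item 3, the echo $A_{SW}x_W$ does not depend on the input $x\in\Omega$. The vector $g_S$ is independent of $A_{SW}$. By Lemma 4(d), coordinate $i$ of the echo is within $2\tau$ of $\theta g_i$, except with probability $2e^{-c\tau^2/w}$. When it is, site $i$ receives the correct value unless it is one of the $\delta N$ sites of Lemma 4(b).

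So this program approximates $\Gamma_{P,B,\theta}$, in the sense of (4), with error at most $\delta+2e^{-c\tau^2/w}+w$. It is realizable by Lemmas 5–7. Letting $s\to0$ proves the claim. ∎

## 4 From gates to message passing

We may now work with exact gates. Fix a first-order algorithm and a small rational $\omega>0$. Divide $(0,1]$ into five intervals $G,Z_0,G_{-1},G_0,Z$ of density $\omega$ and a *main region* $M$ of density $1-5\omega$. In Sections 4.1 and 4.2, constants may depend on the algorithm and on $\omega$.

The program below does not involve $G\cup Z_0$. For $i,j\notin G$, replace $A_{ij}$ by $g_iA_{ij}g_j$ and $x_i$ by $g_ix_i$. The vector $g$ is independent of these couplings and initial spins, so their joint law is unchanged. The energy of any vector supported on $M$ is also unchanged. We may therefore take $g_i=1$.

Let $n$ be a large integer, independent of $N$. Split $M$ into $n$ equal intervals, called *panels*, of density $s=(1-5\omega)/n$. Split $Z$ into $\lfloor\sqrt n\rfloor$ equal intervals, called *registers*, of density $w=\omega/\lfloor\sqrt n\rfloor$. With $\gamma$ as in Lemma 4(d),
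$$
\gamma^2/w=2w/(\pi s)\ge c\sqrt n. \tag{7}
$$

### 4.1 The echo as a memory

A register will hold one bit for each site of one panel. The bits to be stored depend on $A$, so Lemma 4(d) does not apply to them directly. We remove this dependence with a deterministic mask.

**Writing.** Let $b=x_S$ be the spins of a panel $S$, and let $W$ be a register. Choose an integer $q$ such that every region defined or used so far is a union of *cells* $((j-1)/q,j/q]$. Let $\xi_i=-1$ on the left half of each cell, and $\xi_i=+1$ on the right half. Reverse the part of $S$ where $\xi=-1$, apply $\Gamma_{W,S,0}$, and reverse that part again. The panel is unchanged, and
$$
x_W=\mathrm{sign}\big(A_{WS}(\xi b)\big).
$$
We say that the write *fails* at $i\in S$ if $|(A_{SW}x_W)_i-\gamma\xi_ib_i|>\gamma/4$.

**Lemma 9.** *After any program, the expected number of sites at which a write fails is at most $(2e^{-c\sqrt n}+o(1))|S|$.*

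*Proof.* Consider the permutations of the sites that preserve every cell. They preserve the law of the couplings and of the initial spins, and they commute with all previous gates. Hence they preserve the joint law of the couplings and the current configuration. The expected number of failures is therefore unchanged if $\xi$ is shuffled uniformly within each cell, independently of everything else.

The shuffled mask can be coupled with a vector $\xi'$ of independent fair signs, so that they differ at $O(\sqrt N)$ sites in expectation. To do so, draw $\xi'$ first and correct a uniformly chosen minimal set of signs in each cell.

The vector $\xi'b$ is uniform and independent of $A$. By Lemma 4(d) and (7), the echo obtained with $\xi'$ differs from $\gamma\xi'b$ by more than $\gamma/8$ at no more than $2e^{-c\sqrt n}|S|$ sites in expectation. By Lemma 4(c), the register contents obtained with the two masks differ at $o(N)$ sites, w.h.p. The two echoes then differ by $o(\sqrt N)$ in norm, so they differ by more than $\gamma/8$ at only $o(N)$ sites. ∎

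Call a site *faulty* if some write of the program fails at it. Let $\varphi^2N$ be the number of faulty sites. The next two operations are exact at every site that is not faulty.

**Loading.** Apply $\Gamma_{S,W,0}$ and reverse the part of $S$ where $\xi=-1$. This returns the stored bit $b_i$ to the spin $x_i$. The gate sees only $W$, so it does not matter what has happened elsewhere since the write.

**Logic.** Suppose that $b$ and $b'$ are stored in $W$ and $W'$, with masks $\xi$ and $\xi'$. Split $S$ into at most four regions $P$ on which both masks are constant. For each $P$, reverse $W$ if $\xi=1$ on $P$, and reverse $W'$ if $\xi'=1$ on $P$. Then apply $\Gamma_{P,W\cup W',\gamma}$ and undo the reversals. The argument of the sign is within $\gamma/2$ of $\gamma(1-b_i-b_i')$. Hence $x_i$ becomes the NAND of $b_i$ and $b'_i$, which can be written to a register. Negation is a load followed by a reversal.

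Using disjunctive normal form, a panel can thus evaluate any fixed Boolean function of $r$ stored bits, with $O(r2^r)$ writes and $O(1)$ spare registers. Before a calculation the panel writes its own spins to a register, and afterwards it loads them back.

**Measuring.** Let $p=\lceil(K+1)\log_2n\rceil$ and $\Delta=2^{-p}$. Let $B$ be another panel, or one of $G_{-1},G_0$, and put $u=A_{SB}x_B$. The panel $S$ saves its spins. It then applies $\Gamma_{S,B,-\theta}$ for every $\theta\in\Delta\mathbb Z\cap[-1/\Delta,1/\Delta]$, counts the positive answers in binary, and restores its spins.

The count encodes a number $\hat u_i$. It is within $\Delta$ of $u_i$ unless $i$ is faulty or $|u_i|>1/\Delta$. We measure errors by
$$
[v]=\Big(\frac1N\sum_i\min(v_i^2,1)\Big)^{1/2},
$$
which satisfies the triangle inequality. On the event $\|A\|\le3$, at most $9\Delta^2N$ sites have $|u_i|>1/\Delta$. Hence
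$$
[\hat u-u]\le4\Delta+\varphi. \tag{8}
$$

### 4.2 Running the algorithm

There are far fewer registers than panels, so even one iterate of (2) cannot be stored in this way. We recompute each part of it whenever it is needed.

For $l=-1,0$, let $v^l=\sqrt{N/|G_l|}\,A_{MG_l}x_{G_l}(0)$. These are independent standard Gaussian vectors, independent of $A_{MM}$ and of $x_M(0)$. Let $v^1,\dots,v^K$ and $m$ be given by (2) for the matrix $\sqrt{N/|M|}\,A_{MM}$, which is an SK matrix of size $|M|$.

With $\Phi$ the Gaussian distribution function, put $U_i=2\Phi(v_i^{-1})-1$ and $y_i=\mathrm{sign}(m_i-U_i)$. Given $A_{MM}$ and $v^0$, the $y_i$ are independent signs with means $m_i$. Let $y^{(a)}\in\mathbb R^N$ be equal to $y$ on the first $a$ panels, to $x(0)$ on the other panels, and to zero outside $M$.

**Lemma 10.** *For large $n$ there is a program in $n$ stages with the following properties. Each gate involves at most two panels. For large $N$, just before and just after every gate of stage $a$, the configuration differs from $y^{(a)}$ at no more than $\omega N$ sites of $M$ in expectation.*

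*Proof.* A panel cannot measure the field that it produces on itself. Let $\tilde A$ be $(1-5\omega)^{-1/2}A_{MM}$ with the entries inside each panel set to zero. Let $\tilde v^l$ be the iterates (2) for $\tilde A$, with the same $v^{-1}$ and $v^0$. By Lemma 4(a), the two matrices differ by at most $Cn^{-1/2}$ in norm, w.h.p. Since the $f_l$ are bounded and Lipschitz,
$$
\|\tilde v^l-v^l\|\le C\sqrt{N/n}\qquad(l\le K). \tag{9}
$$

*The program.* We define a routine $\mathrm{Compute}(l,S)$. It stores an approximation $\hat v^l$ of $\tilde v^l_S$ in registers, and it restores every spin of $M$ that is not faulty.

For $l=-1,0$, the panel measures the field of $G_l$, and $\hat v^l$ is $\omega^{-1/2}$ times the result. For $l\ge1$, it sets an accumulator to zero and does the following for each panel $B\ne S$.

1. Call $\mathrm{Compute}(j,B)$ for $j=0,\dots,l-1$.
2. Each site of $B$ calculates signs $b^1,\dots,b^p$ such that $\sum_{r=1}^p2^{-r}b^r$ is within $\Delta$ of $f_{l-1}(\hat v^0,\dots,\hat v^{l-1})$.
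3. The panel $B$ saves its spins. For each $r$, it loads $b^r$, and $S$ measures the field of $B$ and adds $2^{-r}$ times the result to the accumulator.
4. The panel $B$ restores its spins and releases the registers it took in items 1–3.

At the end, $\hat v^l$ is $(1-5\omega)^{-1/2}$ times the accumulator.

In stage $a$, the $a$-th panel calls $\mathrm{Compute}$ for $l=-1,\dots,K$. It calculates
$$
\mathrm{sign}\big(f_K(\hat v^0,\dots,\hat v^K)-2\Phi(\hat v^{-1})+1\big),
$$
loads this bit as its new spin, and releases all registers. Later stages borrow this panel many times, but they restore it at every site that is not faulty. At any moment, at most two panels are waiting to be restored.

*Resources.* Every stored number is encoded by $O(\log n)$ bits, and the recursion has depth at most $K+1$. So $O(\log n)$ registers are in use at any time, and $\lfloor\sqrt n\rfloor$ registers suffice. Every calculation is a function of $O(\log n)$ bits, and a measurement uses $O(\Delta^{-2})$ values of $\theta$. The whole program therefore contains at most $n^C$ writes. By Lemma 9,
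$$
\limsup_{N\to\infty}\mathbb E\varphi^2\le2n^Ce^{-c\sqrt n}. \tag{10}
$$

*Errors.* Work on the event $\|A\|\le3$. Let $E_l$ be the largest value of $[\hat v^j-\tilde v^j_S]$ over all calls with $j\le l$. By (8), $E_0\le C(\Delta+\varphi)$ for large $N$.

Consider a call at level $l\ge1$ and a panel $B$. Let $\hat f=\sum_r2^{-r}\hat b^r$, where $\hat b^r$ are the spins that $B$ actually displays in item 3. Since $f_{l-1}$ is bounded and Lipschitz,
$$
N^{-1/2}\big\|\hat f-f_{l-1}(\tilde v_B^0,\dots,\tilde v_B^{l-1})\big\|\le C(E_{l-1}+\Delta+\varphi).
$$
By (8), the contribution of $B$ to the accumulator differs from $A_{SB}\hat f$ by at most $p(4\Delta+\varphi)$, as measured by $[\,\cdot\,]$. Summing over $B$ gives $E_l\le Cn\big(E_{l-1}+p(\Delta+\varphi)\big)$, and hence
$$
E_K\le Cn^Kp\,(\Delta+\varphi).
$$

For each $l$, assemble into one vector on $M$ the approximations that the $n$ panels use to choose their new spins. By (9),
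$$
[\hat v^l-v^l]\le\sqrt n\,E_K+Cn^{-1/2}.
$$
Since $\Delta\le n^{-K-1}$, (10) shows that the right side tends to zero in probability as $N\to\infty$ and then $n\to\infty$.

Fix a small $\alpha>0$. The spin chosen by site $i$ equals $y_i$ unless one of three things happens: $i$ is faulty, one of its approximations is off by more than $\alpha/C$, or $|m_i-U_i|\le\alpha$. The first two affect a vanishing fraction of the sites, and the third has probability at most $\alpha$. During stage $a$ we must also discount the $a$-th panel and the two panels waiting to be restored, which have total density at most $3/n$. Taking $\alpha=\omega/2$ and $n$ large proves the lemma. ∎

### 4.3 Proof of Theorem 3

Let $\bar e_{N'}$ be the value of $\mathbb EH(m)/N'$ for the algorithm (2) at size $N'$. The matrix $A$ has zero diagonal, so independent rounding preserves the expected energy. Therefore
$$
\mathbb EH(y^{(n)})/N=(|M|/N)^{3/2}\,\bar e_{|M|}.
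$$
The initial spins of $M$ are centred and independent of $(A_{MM},y)$, and the law of $(A_{MM},y)$ is invariant under permutations of $M$. It follows that
$$
\mathbb EH(y^{(a)})/N=(a/n)^2(1-5\omega)^{3/2}\,\bar e_{|M|}+o(1). \tag{11}
$$

Use Proposition 8 and Lemma 5 to realize the program of Lemma 10 by a threshold schedule, with accuracy $\omega$ after every gate. Let $a(t)$ be the stage in progress at step $t$, with $a(0)=1$. This function is nondecreasing, and $a(T)=n$.

While a gate is being realized, the only spins of $M$ that move belong to two panels. Taking $n\ge2/\omega$, we get
$$
\mathbb E\|x(t)-y^{(a(t))}\|^2\le C\omega N
$$
for all $t$ and large $N$, where $C$ is now an absolute constant. For $x,x'\in[-1,1]^N$ we have $|H(x)-H(x')|\le\|A\|\sqrt N\,\|x-x'\|$, and $\mathbb E\|A\|^2$ is bounded. With (11), this gives
$$
\big|e_N(t)-(a(t)/n)^2\,\bar e_{|M|}\big|\le C\sqrt\omega\qquad(0\le t\le T)
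$$
for large $N$. Since $\limsup_N\bar e_{|M|}\le e_{\rm alg}\le0$, both claims about threshold schedules follow by taking $\omega$ small.

The same argument, at the final time only, gives a random Metropolis sequence of length $O(N)$ whose expected final energy density is at most $e_{\rm alg}+\varepsilon$ for large $N$. For each $N$, some realization of this sequence does at least as well as the average. That realization is the required deterministic sequence. ∎

## 5 Conclusion

With one scheduled parameter, the sync-greedy rule applied in a sequential or block scan approaches the ground state energy density of the SK model. So does the Metropolis rule, with scheduled sites and temperatures. Locality and a memory of one bit per site therefore cause no extensive loss. A proof that the greedy quench stops above $e_{\rm GS}$ must use more than these two properties.

The result has clear limits. The update rules are elementary, but the schedules encode the Parisi solution, and we obtain no useful bound on their length as a function of $\varepsilon$. They also use reversals, which flip satisfied spins. We have not settled whether $e_{\rm GS}$ is reached by the reluctant algorithm, by the fully synchronous rule (1) with a constant threshold $\kappa\to0^+$, or by monotone cooling. A natural next question is whether Theorem 1 holds for a scheduled rule that flips only unsatisfied spins.

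## Appendix A Proof of Lemma 4

(a) These are standard bounds for Gaussian maxima, chi-squared variables, and the norms and singular values of matrices with independent Gaussian entries; see [21]. The triangular matrix $A^<_{SS}$ has independent entries, and $A_{SS}=A_{SS}^<+(A_{SS}^<)^{\mathsf T}$.

(b) Let $\rho$ be the density of $B$. If $\theta\ne0$, condition on $g$, which is independent of $A_{PB}$. For fixed $x_B$, the variables $(A_{PB}x_B)_i$ are independent Gaussians of variance $\rho+o(1)$. For small $\tau$, the probability that a given set of at least $\delta N$ sites all satisfy the inequality is therefore at most $(2\tau/\sqrt\rho)^{\delta N}$. There are at most $4^N$ choices of $x_B$ and of the set. A union bound concludes when $\tau$ is small enough.

(c) Reversals preserve distances. For a comparison, take $\tau$ from (b) with $\delta/2$ in place of $\delta$. If $d(x,x')\le\delta'$, then $\|A_{PB}(x_B-x'_B)\|^2\le36\delta'N$. So the two fields differ by more than $2\tau$ at no more than $9\delta'N/\tau^2$ sites. Hence
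$$
d(\Gamma x,\Gamma x')\le\delta'+\delta/2+9\delta'/\tau^2,
$$
which is at most $\delta$ for small $\delta'$.

(d) Coordinate $i$ of the echo, multiplied by $b_i$, equals $\sum_{j\in W}X_j$, where
$$
X_j=b_iA_{ij}\,\mathrm{sign}\big((A_{WS}b)_j\big).
$$
The $X_j$ are independent. They satisfy $|X_j|=|A_{ij}|$, so they are subgaussian with variance proxy $C/N$. By symmetry among the sites of $S$,
$$
\mathbb EX_j=\frac{\mathbb E|(A_{WS}b)_j|}{|S|}=\sqrt{\frac{2}{\pi N|S|}} .
$$
The sum therefore has mean $\gamma+o(1)$. Hoeffding's inequality for subgaussian variables gives the bound. ∎

## Appendix B IAMP as a first-order algorithm

Montanari [5, Assumption 1] assumes that, for all large $\beta$, the Parisi measure of the SK model has a distribution function that increases strictly on an interval $[0,q_*]$ of full measure. Lopatto [6, Theorem 1.1] proves that the support of this measure is an interval $[0,q_\beta]$ for every $\beta>1$. This verifies the assumption.

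Under that assumption, the proof of [5, Theorem 2] gives the following for every $\varepsilon>0$. There is an iteration
$$
u^{l+1}=A'F_l(u^0,\dots,u^l)-\sum_{j=1}^l b_{l,j}F_{j-1}(u^0,\dots,u^{j-1})
$$
with a fixed number of steps, bounded Lipschitz functions $F_l$, and a Gaussian initial vector [5, (2.1), (2.4), (2.5)]. Here $A'$ is $A$ with an independent Gaussian diagonal added. A fixed linear combination of the vectors $F_l(u^0,\dots,u^l)$ [5, (2.13)], clipped to $[-1,1]^N$, has energy density at most $e_{\rm GS}+\varepsilon$ w.h.p. The coefficients $b_{l,j}$ converge in probability to constants [5, (2.17)–(2.21)].

We have $\|A'-A\|\to0$ in probability. Replacing $A'$ by $A$, and the $b_{l,j}$ by their limits, thus changes each iterate by $o(\sqrt N)$ in norm. After this replacement, each $u^l$ is a fixed coordinatewise Lipschitz function of $u^0$ and of the products $AF_j$, $j<l$. Rescaling the $F_j$ to take values in $[-1,1]$ puts the iteration in the form (2), with the clipped vector as output $m$. Finally $|H(m)|/N\le\|A\|/2$ is uniformly integrable, so $e_{\rm alg}\le e_{\rm GS}+\varepsilon$. This is the Fact of Section 2.2.
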